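\documentclass{article}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\uX}{\underline{X}}
\newcommand{\ux}{\underline{x}}

\begin{document}

\title{A Short Proof That Q-Markov Priors \\ Have Markov Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Balan (2004)
that a $\cQ$-Markov random probability measure remains Markov after
conditioning on a sample. The sample is split at a single set, and each
of the two parts is handled in a few lines. The same argument gives
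Balan's extension of the theorem of Doksum (1974) on neutral to the
right priors.
\end{abstract}

\section{Introduction}

In Bayesian nonparametric statistics, the distribution $P$ of a sample
$\uX=(X_1,\ldots,X_n)$ is itself random, and one looks for properties
of $P$ which survive conditioning on $\uX$. The two classical examples
are the property of being a Dirichlet process (Ferguson, 1973) and, on
the real line, that of being neutral to the right (Doksum, 1974).

Balan (2004, Theorem 3.4) showed that the set-indexed Markov property
of Balan and Ivanoff (2002) also survives, on a general sample space.
Her proof establishes a product formula for the posterior law of
$(P_{B_1},\ldots,P_{B_k})$, where $B_1\subseteq\ldots\subseteq B_k$, by
induction on $k$. It combines an integral Bayes formula with several
factorizations of the law of $\uX$ given these $k$ values, and it rests
on four auxiliary lemmas and two results of Balan and Ivanoff (2002).
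Later papers treat particular priors, such as Markov jump distribution
functions (Balan, 2007) and spatial neutral to the right processes
(James, 2006). We know of no other proof of the general theorem.

Here we prove the full theorem directly. Fix one set $B$, let $\cF_B$
be the information about $P$ inside $B$, and let $H$ be a bounded
function of the values of $P$ on sets containing $B$. On the event that
the observations outside $B$ are exactly $X_J=(X_j)_{j\in J}$, we show
that
\[
\cE[H|\cF_B,\uX]\;=\;\cE[H|\cF_B,X_J]\;=\;\cE[H|P_B,X_J].
\]
The first equality holds because the probabilities governing the inside
observations are known once $\cF_B$ is given. The second holds because
the probabilities governing the outside observations belong, like $H$,
to the future of $B$. Since we condition on all of $\cF_B$ at once, we
need no induction on posterior laws, no Bayes formula, and no
computation of the law of $\uX$ given finitely many values of $P$.

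Several of the ideas are borrowed. Sorting the observations by position
is taken from Balan (2004), whose Lemma 3.3 says that the posterior
transition probabilities from $B$ ignore the observations in $B$. Our
Lemma \ref{future}, which concerns only the prior, is essentially Lemma
3 of Balan and Ivanoff (2002); we include a proof. The principle that a
factorizing likelihood preserves conditional independence is familiar
from hidden Markov models and from the hyper Markov laws of Dawid and
Lauritzen (1993).

Section 2 contains the definitions and the lemma about the prior.
Section 3 proves the theorem. Section 4, which the main proof does not
use, treats neutral to the right priors. We assume only the monotone
class theorem and the basic properties of conditional expectations and
regular conditional distributions.

\section{Q-Markov random probability measures}

Let $(\cX,\cB)$ be a measurable space, and let $\cA$ be a class of sets
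which contains $\emptyset$ and $\cX$, is closed under finite
intersections, and generates $\cB$. The indexing collections of Balan
(2004) have these properties; their other properties will not be
needed. The class $\cA(u)$ of finite unions of sets in $\cA$ is closed
under finite unions and intersections.

We work on a probability space $(\Omega,\cF,\cP)$ with expectation
$\cE$, and $I_F$ denotes the indicator of $F$. Equalities between
random variables hold almost surely. All sub-$\sigma$-fields of $\cF$
are augmented by the null sets, which changes no conditional
expectation.

A {\em random probability measure} is a family $P=(P_A)_{A\in\cB}$ of
$[0,1]$-valued random variables such that $P_{\cX}=1$, $P_{A\cup
A'}=P_A+P_{A'}$ for disjoint $A,A'$, and $P_{A_k}\to0$ a.s.\ when
$A_k\downarrow\emptyset$. (Balan asks for additivity only in
distribution. This is no more general: the masses of a finite partition
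then have a sum with the law of $P_{\cX}$, so $P_A+P_{A'}$ and
$P_{A\cup A'}$ both equal $1-P_{(A\cup A')^c}$.)

The {\em past} and the {\em future} of a set $B\in\cA(u)$ are
\[
\cF_B:=\sigma(P_A;\ A\in\cA,\ A\subseteq B),\qquad
\cG_B:=\sigma(P_D;\ D\in\cA(u),\ D\supseteq B).
\]
By inclusion--exclusion, $P_D$ is $\cF_B$-measurable for every
$D\subseteq B$ in $\cA(u)$. Thus $P_B$ is measurable with respect to
both $\sigma$-fields, and for $A\in\cA$
\begin{equation}\label{split}
P_{A\cap B}\text{ is $\cF_B$-measurable},\qquad
P_{A\setminus B}=P_{A\cup B}-P_B\text{ is $\cG_B$-measurable}.
\end{equation}

\begin{definition}
A {\bf transition system} is a family $\cQ=(Q_{B_1B_2})$ of transition
probabilities on $[0,1]$, indexed by the pairs $B_1\subseteq B_2$ in
$\cA(u)$, which satisfies the Chapman--Kolmogorov equations. We call
$P$ {\bf $\cQ$-Markov} if, for all such pairs and all Borel sets
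$\Gamma\subseteq[0,1]$,
\[
\cP[P_{B_2}\in\Gamma|\cF_{B_1}]=Q_{B_1B_2}(P_{B_1};\Gamma).
\]
\end{definition}

As on the real line, this property extends from one future value to the
whole future.

\begin{lemma}\label{future}
If $P$ is $\cQ$-Markov, $B\in\cA(u)$, and $G$ is bounded and
$\cG_B$-measurable, then $\cE[G|\cF_B]=\cE[G|P_B]$.
\end{lemma}

\noindent{\bf Proof}: Consider a chain $B=B_0\subseteq\ldots\subseteq
B_m=\cX$ in $\cA(u)$. If $G=\prod_k f_k(P_{B_k})$ with $f_k$ bounded
and measurable, then conditioning in turn on
$\cF_{B_{m-1}},\ldots,\cF_{B_0}$ shows that $\cE[G|\cF_B]$ is a
function of $P_B$. By the monotone class theorem, the lemma holds for
every bounded measurable function of $(P_{B_0},\ldots,P_{B_m})$.

Now let $D_1,\ldots,D_r\supseteq B$ be in $\cA(u)$. Start from the
chain $B\subseteq\cX$ and, for $D=D_1,\ldots,D_r$ in turn, insert
$B_{k-1}\cup(D\cap B_k)$ between every two consecutive sets
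$B_{k-1},B_k$. This splits each cell $C=B_k\setminus B_{k-1}$ into
$C\cap D$ and $C\setminus D$. In the final chain every $D_s\setminus B$
is a union of cells, so $P_{D_s}$ is $P_B$ plus a sum of increments
$P_{B_k}-P_{B_{k-1}}$. Hence the lemma holds for bounded measurable
functions of $(P_{D_1},\ldots,P_{D_r})$, and by the monotone class
theorem for all $G$. \hfill q.e.d.

\section{The posterior distribution of a Q-Markov random probability
measure}

Let $\uX=(X_1,\ldots,X_n)$ be a {\em sample from} $P$, that is,
\begin{equation}\label{sample}
\cP[X_1\in A_1,\ldots,X_n\in A_n|P]=\prod_{i=1}^nP_{A_i},
\qquad A_1,\ldots,A_n\in\cB.
\end{equation}
For $B_1\subseteq B_2$ in $\cA(u)$, let $\nu_{B_1}$ be the law of
$(\uX,P_{B_1})$ and let
\begin{equation}\label{kernel}
Q^{(\ux)}_{B_1B_2}(z_1;\Gamma):=
\cP[P_{B_2}\in\Gamma|\uX=\ux,\,P_{B_1}=z_1]
\end{equation}
be any regular conditional distribution. One exists because $P_{B_2}$
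is $[0,1]$-valued. The following terminology is that of Balan (2004).

\begin{definition}
The family $\cQ^{(\ux)}=(Q^{(\ux)}_{B_1B_2})$ is a {\bf posterior
transition system} if, for all $B_1\subseteq B_2\subseteq B_3$ in
$\cA(u)$ and all Borel sets $\Gamma$,
\begin{equation}\label{CK}
Q^{(\ux)}_{B_1B_3}(z_1;\Gamma)=\int_{[0,1]}
Q^{(\ux)}_{B_2B_3}(z_2;\Gamma)\,Q^{(\ux)}_{B_1B_2}(z_1;dz_2)
\end{equation}
for $\nu_{B_1}$-almost all $(\ux,z_1)$. The conditional distribution of
$P$ given $\uX=\ux$ is {\bf $\cQ^{(\ux)}$-Markov} if moreover, for all
$B_1\subseteq B_2$ in $\cA(u)$ and all Borel sets $\Gamma$,
\begin{equation}\label{postmarkov}
\cP[P_{B_2}\in\Gamma|\cF_{B_1},\uX]=Q^{(\uX)}_{B_1B_2}(P_{B_1};\Gamma).
\end{equation}
\end{definition}

Fix $B\in\cA(u)$. For $J\subseteq\{1,\ldots,n\}$, possibly empty, put
$X_J:=(X_j)_{j\in J}$ and
\[
N_J:=\{X_i\in B\text{ for all }i\notin J\},\qquad
O_J:=\{X_j\notin B\text{ for all }j\in J\}.
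\]
The first lemma removes the inside observations from the conditioning.
It holds for every random probability measure.

\begin{lemma}\label{inside}
If $H$ is bounded and $\sigma(P)$-measurable, then
\[
\cE[H|\cF_B,\uX]=\cE[H|\cF_B,X_J]\quad\text{on }N_J.
\]
\end{lemma}

\noindent{\bf Proof}: Let $R:=H-\cE[H|\cF_B,X_J]$. Take
$F\in\cF_B\vee\sigma(X_J)$ and $S=\{X_i\in A_i\text{ for all }i\notin
J\}$ with $A_i\in\cA$. By (\ref{sample}) the observations are
conditionally independent given $P$, so $\cP[N_J\cap
S|P,X_J]=\prod_{i\notin J}P_{A_i\cap B}$. As $RI_F$ is
$\sigma(P,X_J)$-measurable,
\[
\cE[R\,I_{N_J}I_{F\cap S}]
=\cE\Big[R\,I_F\prod_{i\notin J}P_{A_i\cap B}\Big]=0.
\]
The last equality holds because $\cE[R|\cF_B,X_J]=0$ and, by
(\ref{split}), the product is $\cF_B$-measurable. The events $F\cap S$
form a $\pi$-system which contains $\Omega$ and generates
$\cF_B\vee\sigma(\uX)$. Hence $I_{N_J}\cE[R|\cF_B,\uX]=0$.
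\hfill q.e.d.

\vspace{3mm}

The second lemma replaces the past $\cF_B$ by the present value $P_B$.

\begin{lemma}\label{outside}
If $P$ is $\cQ$-Markov and $H$ is bounded and $\cG_B$-measurable, then
\[
\cE[H|\cF_B,X_J]=\cE[H|P_B,X_J]\quad\text{on }O_J.
\]
\end{lemma}

\noindent{\bf Proof}: If $Z$ is bounded and
$\cG_B\vee\sigma(X_J)$-measurable, then $\cE[ZI_{O_J}|P]$ is
$\cG_B$-measurable. Indeed, by the monotone class theorem we may take
$Z=G\prod_{j\in J}I_{A_j}(X_j)$, with $A_j\in\cA$ and $G$ bounded and
$\cG_B$-measurable. Then $\cE[ZI_{O_J}|P]=G\prod_{j\in
J}P_{A_j\setminus B}$ by (\ref{sample}), and (\ref{split}) applies.
Lemma \ref{future}, applied to $\cE[ZI_{O_J}|P]$, therefore gives
\[
\cE[ZI_{O_J}|\cF_B]=\cE[ZI_{O_J}|P_B].
\]
Take $Z=RI_S$, where $R:=H-\cE[H|P_B,X_J]$ and $S\in\sigma(X_J)$. The
right-hand side is zero, because $\cE[R|P_B,X_J]=0$ and $S\cap
O_J\in\sigma(X_J)$. So $\cE[R\,I_{O_J}I_{F\cap S}]=0$ for all
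$F\in\cF_B$. The events $F\cap S$ form a $\pi$-system which contains
$\Omega$ and generates $\cF_B\vee\sigma(X_J)$. Hence
$I_{O_J}\cE[R|\cF_B,X_J]=0$. \hfill q.e.d.

\vspace{3mm}

Together, the two lemmas give the theorem.

\begin{theorem}[Balan, 2004]\label{main}
Let $\uX$ be a sample from a $\cQ$-Markov random probability measure
$P$. Then the kernels (\ref{kernel}) form a posterior transition system
$\cQ^{(\ux)}$, and the conditional distribution of $P$ given $\uX=\ux$
is $\cQ^{(\ux)}$-Markov.
\end{theorem}

\noindent{\bf Proof}: Let $B=B_1\subseteq B_2$ and
$H=I_\Gamma(P_{B_2})$. The events $N_J\cap O_J$ belong to $\sigma(\uX)$
and partition $\Omega$. By Lemmas \ref{inside} and \ref{outside},
\begin{equation}\label{formula}
\cE[H|\cF_B,\uX]=\sum_J I_{N_J\cap O_J}\,\cE[H|P_B,X_J].
\end{equation}
The right-hand side is $\sigma(P_B,\uX)$-measurable, so both sides
equal $\cE[H|P_B,\uX]$. This is (\ref{postmarkov}).

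For $B_1\subseteq B_2\subseteq B_3$, condition first on
$\cF_{B_2}\vee\sigma(\uX)$ and apply (\ref{postmarkov}) to the pair
$B_2\subseteq B_3$:
\begin{align*}
\cP[P_{B_3}\in\Gamma|P_{B_1},\uX]
&=\cE\big[Q^{(\uX)}_{B_2B_3}(P_{B_2};\Gamma)\,\big|\,P_{B_1},\uX\big]\\
&=\int_{[0,1]}Q^{(\uX)}_{B_2B_3}(z_2;\Gamma)\,
Q^{(\uX)}_{B_1B_2}(P_{B_1};dz_2).
\end{align*}
Since $(\uX,P_{B_1})$ has law $\nu_{B_1}$, this is (\ref{CK}).
\hfill q.e.d.

\vspace{3mm}

{\em Comments}: 1. By (\ref{formula}), $Q^{(\ux)}_{B_1B_2}(z_1;\Gamma)$
does not depend on the $x_i$ lying in $B_1$, and it equals
$Q_{B_1B_2}(z_1;\Gamma)$ when all of them lie there, up to
$\nu_{B_1}$-null sets. Thus Lemma 3.3 of Balan (2004) is a by-product.

2. Let $B_1\subseteq\ldots\subseteq B_k$ be in $\cA(u)$, and let
$\mu^{(\ux)}_{B_1}$ be the posterior law of $P_{B_1}$. Repeated use of
(\ref{postmarkov}) shows that, for almost all $\ux$, the posterior law
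of $(P_{B_1},\ldots,P_{B_k})$ is
\[
\mu^{(\ux)}_{B_1}(dz_1)\,Q^{(\ux)}_{B_1B_2}(z_1;dz_2)\cdots
Q^{(\ux)}_{B_{k-1}B_k}(z_{k-1};dz_k).
\]
This is the product formula of the original proof.

\section{Neutral to the right random probability measures}

For $B\subseteq B'$ in $\cA(u)$, put $V_{BB'}:=(P_{B'}-P_B)/(1-P_B)$ if
$P_B<1$, and $V_{BB'}:=1$ otherwise. In both cases
$1-P_{B'}=(1-P_B)(1-V_{BB'})$. Following Balan (2004), we call $P$ {\em
neutral to the right} if $P_{B_1},V_{B_1B_2},\ldots,V_{B_{k-1}B_k}$ are
independent for every chain $B_1\subseteq\ldots\subseteq B_k$ in
$\cA(u)$.

For such $P$, the variable $V_{BB'}$ is independent of $\cF_B$. To see
this, refine the chain $\emptyset\subseteq B$ as in Lemma \ref{future}.
Any finitely many generators of $\cF_B$ then become functions of the
variables $V$ along a chain from $\emptyset$ to $B$, and we may append
$B'$ to that chain.

\begin{theorem}[Balan, 2004]
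Let $\uX$ be a sample from a neutral to the right random probability
measure $P$. Then the posterior is neutral to the right: for all
$B\subseteq B'$ in $\cA(u)$, $V_{BB'}$ and $\cF_B$ are conditionally
independent given $\uX$.
\end{theorem}

\noindent{\bf Proof}: Write $V=V_{BB'}$. We claim that for each bounded
$\sigma(V,X_J)$-measurable $Z$ there is a constant $c$ such that
\begin{equation}\label{neutral}
\cE[ZI_{O_J}|\cF_B]=c\,(1-P_B)^{|J|}.
\end{equation}
For $J=\emptyset$ this is the independence of $V$ and $\cF_B$. For
$J\neq\emptyset$, by the monotone class theorem we may take
$Z=h(V)\prod_{j\in J}I_{A_j}(X_j)$, with $A_j\in\cA$ and $h$ bounded
and measurable. As in Lemma \ref{future}, choose a chain
$B=B_0\subseteq\ldots\subseteq B_m=\cX$ in which $B'\setminus B$ and
all the $A_j\setminus B$ are unions of cells, and put
$V_k=V_{B_{k-1}B_k}$. The $k$th cell has mass
$(1-P_B)V_k\prod_{l<k}(1-V_l)$, so
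\[
\cE[ZI_{O_J}|P]=h(V)\prod_{j\in J}P_{A_j\setminus B}
=(1-P_B)^{|J|}\,g(V_1,\ldots,V_m)
\]
for a bounded measurable $g$ (all terms vanish when $P_B=1$). Each
$V_k$ is $\cF_{B_k}$-measurable and independent of $\cF_{B_{k-1}}$.
Hence $(V_1,\ldots,V_m)$ is independent of $\cF_B$, and (\ref{neutral})
follows.

Now let $H=I_\Gamma(V)$ and take $Z=(H-\cE[H|X_J])I_S$ with
$S\in\sigma(X_J)$. The variable (\ref{neutral}) has mean zero and does
not change sign, so it vanishes. The $\pi$-system argument which ends
the proof of Lemma \ref{outside} gives $\cE[H|\cF_B,X_J]=\cE[H|X_J]$ on
$O_J$. By Lemma \ref{inside},
\[
\cE[H|\cF_B,\uX]=\sum_J I_{N_J\cap O_J}\,\cE[H|X_J].
\]
This is $\sigma(\uX)$-measurable for every Borel set $\Gamma$, which is
the required conditional independence. \hfill q.e.d.

\end{document}
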